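# THE ORDERING CONES FOR WHICH THE TWO TYPES OF LOCAL BORWEIN PROPER EFFICIENCY COINCIDE

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine the pointed ordering cones, not assumed closed or convex, for which the two types of local Borwein proper efficient solution of Jiménez and Novo always coincide. For continuous objectives with values in a normed space and closed feasible sets in $\mathbb R^n$, they are the convex cones with a conic form of compact local uniform rotundity. An infinite-dimensional Banach space contains a closed cone of this kind without a compact base if and only if it has an equivalent locally uniformly rotund norm. Exact conditions are also found for continuous objectives on arbitrary feasible sets, and for quasianalytic Banach-valued objectives on closed subsets of $\mathbb R^n$.

## 1. Introduction

When the outcome of a decision is a function of time or of an uncertain parameter, the resulting vector optimisation problem has an infinite-dimensional objective space. As with finitely many objectives, one wishes to discard efficient solutions that admit unbounded trade-offs. However, ways of doing so that are equivalent for the usual order of $\mathbb R^p$ may now give different answers.

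Proper efficiency goes back to Kuhn and Tucker [17] and Geoffrion [12]. Borwein expressed it through tangent cones, applied either to the sum $Y+D$ of the outcome set and the ordering cone [2] or to $Y$ itself [3]. Ishizuka and Tuan [15] localised the first definition. The main notions are compared in [13].

Jiménez and Novo [16] localised both of Borwein's definitions in the decision space, obtaining solutions of type 1 and of type 2. They proved that the two types coincide for continuous objectives when $D$ is pointed, convex and has a compact base. Under the same hypothesis they identified the local notions of [3] and [15]. A compact base is a severe restriction, which excludes the positive cone of every infinite-dimensional normed lattice [7]. Weaker assumptions on the cone have been studied for scalarisation and for density (see [4, 6, 11]). For the equivalence in [16], we know of no earlier weaker sufficient condition and of no necessary one.

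In this paper we ask for which cones the two types coincide. Section 3 introduces two properties of a convex cone. The first, face saturation, says which boundary rays may be omitted. The second is a conic version of compact local uniform rotundity (CLUR), a property of norms considered by Vlasov and by Panda and Kapoor [18] (see also [20]).

In Section 4 we show that convexity and CLUR are necessary and sufficient when the objectives are continuous and the feasible sets are closed subsets of $\mathbb R^n$. This covers the second-order cone of every Hilbert space. We also treat arbitrary feasible sets, which gives a converse to the theorem of Jiménez and Novo for closed cones, and we relate the problem to renorming theory. In Section 5 we show that, for quasianalytic Banach-valued objectives on closed subsets of $\mathbb R^n$, the exact condition is convexity and face saturation.

## 2. Preliminaries

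Let $E_1,E_2$ be real normed spaces and let $\Sigma$ be the unit sphere of $E_2$. Throughout, $D\subset E_2$ is a cone with $0\in D$, $D\neq\{0\}$ and $D\cap(-D)=\{0\}$. It is closed or convex only when this is stated. Its boundary is $\partial D$, and
$$D^*=\{\ell\in E_2^*:\ell\ge0\text{ on }D\}.$$
As in [16], a base need not be convex. Thus $D$ has a compact base exactly when $D\cap\Sigma$ is compact (see [16, Lemma 3.4]).

For $Y\subset E_2$ we write
$$\operatorname{dir}Y=\{y/\|y\|:y\in Y\setminus\{0\}\}.$$
The tangent cone $T(Y,y_0)$ consists of the limits of sequences $\lambda_k(y_k-y_0)$ with $\lambda_k>0$, $y_k\in Y$ and $y_k\to y_0$. It is closed, and $T(Y,y_0)=T(\operatorname{cl}Y,y_0)$.

**DEFINITION 2.1** ([3, 15]). Let $y_0\in Y$.

(1) We write $y_0\in\mathrm{IT}(Y,D)$ if, for some neighbourhood $V$ of $y_0$,
$$T((Y\cap V)+D,y_0)\cap(-D)=\{0\}.$$

(2) We write $y_0\in\mathrm{LBor}(Y,D)$ if, for some neighbourhood $V$ of $y_0$,
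$$Y\cap V\cap(y_0-D)=\{y_0\}\quad\text{and}\quad T(Y,y_0)\cap(-D)=\{0\}.$$

**DEFINITION 2.2** ([16, Definition 4.1 and Proposition 4.2(a)]). Let $f:E_1\to E_2$ and $x_0\in S\subset E_1$. For a neighbourhood $U$ of $x_0$, put $Y_U=f(S\cap U)-f(x_0)$.

(1) The point $x_0$ is a solution of *type 1*, written $x_0\in\mathrm{Bor}_1(f,S)$, if for some $U$
$$T(Y_U+D,0)\cap(-D)=\{0\}.\tag{2.1}$$

(2) It is a solution of *type 2*, written $x_0\in\mathrm{Bor}_2(f,S)$, if for some $U$
$$Y_U\cap(-D)=\{0\}\quad\text{and}\quad T(Y_U,0)\cap(-D)=\{0\}.\tag{2.2}$$

These conditions persist when $U$ or $V$ is made smaller. We always have $\mathrm{IT}(Y,D)\subset\mathrm{LBor}(Y,D)$ and, for continuous $f$, $\mathrm{Bor}_1(f,S)\subset\mathrm{Bor}_2(f,S)$ [16, Theorem 3.9(a) and Proposition 4.2(f)]. Only the reverse inclusions are in question.

We measure the regularity of $f$ on the Denjoy–Carleman scale. A *weight sequence* is a sequence $1=M_0\le M_1\le\cdots$ with $M_{j+1}/M_j$ nondecreasing. A $C^\infty$ map $f:\mathbb R^n\to E_2$ is of *class $C^M$* if, on each compact set,
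$$\|\partial^\alpha f(x)\|\le AB^{|\alpha|}|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha,$$
with suitable constants $A,B$. The sequence $M$ is *quasianalytic* if $\sum_{j\ge1}M_{j-1}/(jM_j)=\infty$. The sequence $M_j=1$ is quasianalytic and gives the real analytic maps, which belong to every class $C^M$. The sequence $M_j=j!$ is not quasianalytic.

**REMARK 2.3.** We use the following three known results.

(1) [14, Theorem 1.3.5]. Let $a_0\ge a_1\ge\cdots>0$ have finite sum $a$. There is a $C^\infty$ function $\varphi\ge0$, supported in $[0,a]$, with integral $1$ and $|\varphi^{(j)}|\le2^j/(a_0\cdots a_j)$ for all $j$.

(2) [1, Sections 3, 4 and Theorem 5.9]. If $M$ is quasianalytic, the real functions of class $C^M$ lie in a class $\mathcal C$ of $C^\infty$ functions that contains the polynomials and has the following properties.

- It is closed under sums, products, composition and differentiation.
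- A germ in $\mathcal C$ with zero Taylor series is zero.
- A germ in $\mathcal C$ vanishing on a coordinate hyperplane is divisible in $\mathcal C$ by that coordinate.
- Let $h_1,\dots,h_r\in\mathcal C$ be germs at $0\in\mathbb R^n$, not all zero. There is a proper $\mathcal C$-map $\sigma:W'\to W$ from a $\mathcal C$-manifold onto a neighbourhood of $0$, composed of blowings-up, such that the ideal $(h_1\circ\sigma,\dots,h_r\circ\sigma)$ is locally generated by a monomial in suitable $\mathcal C$-coordinates.

(3) (Troyanski [21]; see also [10].) A point $x$ of the closed unit ball $B$ of a Banach space is *quasi-denting* if, for each $\varepsilon>0$, there is an open half-space $H\ni x$ such that $H\cap B$ is covered by finitely many sets of diameter less than $\varepsilon$. If every point of the unit sphere is quasi-denting, the space has an equivalent locally uniformly rotund (LUR) norm.

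Recall that a norm is LUR if, for unit vectors $x$ and $x_k$, the condition $\|x+x_k\|\to2$ implies $x_k\to x$. It is CLUR if this condition implies that $(x_k)$ has a convergent subsequence.

## 3. Two properties of the ordering cone

In this section $D$ is convex. Put
$$\delta(y)=\operatorname{dist}(y,E_2\setminus D).$$
This function is 1-Lipschitz and positively homogeneous. It is positive exactly on $\operatorname{int}D$, and $\delta(0)=0$. Since $D+D\subset D$, we have $\delta(y+z)\ge\delta(y)$ for $z\in D$, and hence for $z\in\operatorname{cl}D$. It follows that
$$\delta(y+sz)\le\max\{1,s\}\,\delta(y+z)\qquad(y,z\in\operatorname{cl}D,\ s>0),\tag{3.1}$$
because $\max\{1,s\}(y+z)-(y+sz)\in\operatorname{cl}D$.

**DEFINITION 3.1.** (1) The cone $D$ is *face-saturated* if
$$d\in D\setminus\{0\},\quad z\in\operatorname{cl}D,\quad d+z\in\partial D\quad\Longrightarrow\quad z\in D.$$

(2) The cone $D$ is *CLUR* if, whenever $d\in D\setminus\{0\}$, $u_k\in D\cap\Sigma$ and $\delta(d+u_k)\to0$, some subsequence of $(u_k)$ converges to a point of $D$.

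Every closed convex cone is face-saturated. The cone $D$ is CLUR if it has a compact base. It is also CLUR if $D\setminus\{0\}$ is open, since then $\delta(d+u_k)\ge\delta(d)>0$. By (3.1), it suffices to test unit vectors $d$, and the CLUR property is unchanged by passing to an equivalent norm.

**PROPOSITION 3.2.** (a) *A CLUR cone is face-saturated. The converse holds if $E_2$ is finite dimensional.*

(b) *If $D$ is face-saturated, then $D\cap(-\operatorname{cl}D)=\{0\}$.*

(c) *Let $\operatorname{int}D=\emptyset$. Then $D$ is face-saturated if and only if it is closed, and it is CLUR if and only if it has a compact base.*

(d) *Let $\operatorname{int}D\ne\emptyset$. Then $D$ is face-saturated if and only if each face $\operatorname{cl}D\cap\ker\ell$, with $\ell\in D^*\setminus\{0\}$, either lies in $D$ or meets $D$ only at $0$.*

PROOF. (a) Let $D$ be CLUR and let $d,z$ be as in Definition 3.1(1), with $z\ne0$. Take $z_k\in D\setminus\{0\}$ tending to $z$. Then $\delta(d+z_k)\to0$, so $\delta(d+z_k/\|z_k\|)\to0$ by (3.1). Hence $z/\|z\|\in D$.

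In finite dimensions, a sequence as in Definition 3.1(2) has a cluster point $u\in\operatorname{cl}D$ with $d+u\in\partial D$. Face saturation gives $u\in D$.

(b) If $d\in D\setminus\{0\}$ and $-d\in\operatorname{cl}D$, take $z=-d$. Since $0\in\partial D$, we obtain $-d\in D$, contrary to pointedness.

(c) In this case $\delta\equiv0$ and $\partial D=\operatorname{cl}D$, so both assertions follow from the definitions.

(d) By the supporting hyperplane theorem, $\partial D$ is the union of these faces. For $d,z\in\operatorname{cl}D$, the sum $d+z$ lies in such a face exactly when both $d$ and $z$ do. ∎

**COROLLARY 3.3.** *Let $E_2=\mathbb R^p$ with $p\ge3$, and let $\operatorname{cl}D$ be polyhedral. Then $D$ is face-saturated if and only if $D$ is closed or $D\setminus\{0\}$ is open.*

PROOF. Only necessity needs proof, and by Proposition 3.2(c) we may assume $\operatorname{int}D\neq\emptyset$. Suppose that $D\setminus\{0\}$ is not open. By Proposition 3.2(d), $D$ contains a face of $\operatorname{cl}D$. It therefore contains the lineality space of $\operatorname{cl}D$, which must be $\{0\}$.

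Thus $\partial D\setminus\{0\}$ is homeomorphic to the product of $(0,\infty)$ and a sphere of dimension $p-2$, and so it is connected. It is the union of finitely many facets with the origin removed. Each of these is relatively closed and either lies in $D$ or misses $D$. At least one lies in $D$, so all do, and $D$ is closed. ∎

**EXAMPLE 3.4.** (a) Let $X\neq\{0\}$ be a normed space, give $E_2=\mathbb R\times X$ the maximum norm, and let
$$D=\{(t,x):t\ge\|x\|\}.$$
On $D$ we have $\delta(t,x)=(t-\|x\|)/2$. The unit vectors of $D$ are the pairs $(1,x)$ with $\|x\|\le1$, and
$$\delta\big((1,x)+(1,x_k)\big)=1-\|x+x_k\|/2.$$
Hence $D$ is CLUR exactly when the norm of $X$ is CLUR. This includes Hilbert spaces and the spaces $L^q$ with $1<q<\infty$. If $X$ is infinite dimensional, $D$ has no compact base.

(b) The positive cone of an infinite-dimensional Banach lattice is closed, hence face-saturated, but it is not CLUR. Indeed, take pairwise disjoint positive unit vectors $d,u_1,u_2,\dots$. For $\varepsilon>0$, the vector $d+u_k-\varepsilon u_{k+1}$ is not positive. Thus $\delta(d+u_k)=0$, whereas $\|u_j-u_k\|\ge1$ for $j\ne k$.

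All our sufficiency proofs rest on the next lemma.

**LEMMA 3.5.** *Let $Y\subset E_2$ satisfy*
$$Y\cap(-D)=\{0\}\quad\text{and}\quad T(Y+D,0)\cap(-D)\ne\{0\}.$$
*Assume either that $D$ is CLUR, or that $D$ is face-saturated and $\operatorname{dir}Y$ is relatively compact.*

(a) *There is $v\in D\cap\partial D\cap\Sigma$ with $-v\in\operatorname{cl}\operatorname{dir}Y$.*

(b) *If $Y$ is also closed and bounded, then $T(Y,0)\cap(-D)\ne\{0\}$.*

PROOF. (a) There are $d\in D\setminus\{0\}$, $y_k\in Y$, $d_k\in D$ and $\lambda_k>0$ with $\lambda_k(y_k+d_k)\to-d$. Put $w_k=-\lambda_ky_k$ and $z_k=\lambda_kd_k\in D$. Then
$$w_k-d-z_k\to0.\tag{3.2}$$
By Proposition 3.2(a) and (b), $\|d+z_k\|\ge\operatorname{dist}(-d,D)>0$. We may therefore assume $w_k\ne0$, so that $w_k\notin D$. Now (3.2) gives $\delta(d+z_k)\to0$.

Pass to a subsequence with $\|z_k\|\to s\in[0,\infty]$. If $s=0$, then $w_k\to d$.

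If $s>0$, put $u_k=z_k/\|z_k\|$. By (3.1) and (3.2),
$$\delta(d+u_k)\to0\quad\text{and}\quad\frac{w_k}{\|z_k\|}-u_k\to\frac ds,\tag{3.3}$$
where $d/\infty=0$. We claim that a subsequence of $(u_k)$ converges to some $u\in D$.

If $D$ is CLUR, this is the definition. Under the other hypothesis, the vectors $w_k/\|z_k\|$ are bounded and their directions lie in a compact set, so a subsequence converges. By (3.3), the same subsequence of $(u_k)$ converges to some $u\in\operatorname{cl}D$ with $d+u\in\partial D$. Face saturation gives $u\in D$, and the claim follows. Along this subsequence,
$$w_k/\|z_k\|\to u+d/s\in D\setminus\{0\}.$$

For every value of $s$, then, a subsequence of $w_k/\|w_k\|=-y_k/\|y_k\|$ converges to some $v\in D\cap\Sigma$. Its terms lie outside $D$, so $v\in\partial D$.

(b) Take $y_k\in Y\setminus\{0\}$ with $y_k/\|y_k\|\to-v$. We may assume $\|y_k\|\to t<\infty$. Then $y_k\to-tv\in Y\cap(-D)$, so $t=0$. Hence $-v\in T(Y,0)$. ∎

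## 4. Local proper efficiency for continuous objectives

We no longer assume that $D$ is convex. The first lemma shows that convexity is forced even by polynomial objectives.

**LEMMA 4.1.** *If $D$ is not convex, there is a quadratic polynomial $f:\mathbb R\to E_2$ with $0\in\mathrm{Bor}_2(f,\mathbb R)\setminus\mathrm{Bor}_1(f,\mathbb R)$.*

PROOF. Take $d_1,d_2\in D$ with $w=d_1+d_2\notin D$, and put $f(x)=-x^2w$. The image of $f$ is a closed ray meeting $-D$ only at $0$, so (2.2) holds. For every neighbourhood $U$ of $0$, the cone $T(f(U)+D,0)$ contains $-w+d_2=-d_1\neq0$. ∎

**LEMMA 4.2.** *Let $M$ be a weight sequence that is not quasianalytic. Every nonempty open interval contains the support of a nonzero $C^\infty$ function $\varphi\ge0$ such that $|\varphi^{(j)}|\le Cj!\,M_j$ for all $j$ and some $C$.*

PROOF. The numbers $b_j=2M_{j-1}/(jM_j)$, $j\ge1$, decrease and are summable. Apply Remark 2.3(1) with $a_0=\varepsilon$ and $a_j=\min\{\varepsilon,b_j\}$. The sum of the $a_j$ tends to $0$ with $\varepsilon$. For fixed $\varepsilon$ we have $a_j=b_j$ for all large $j$, and $2^j/(b_1\cdots b_j)=j!\,M_j$. A translation completes the proof. ∎

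We can now prove the main result. The counterexample in its proof develops the use of nonconvergent directions in [16, Example 4.4(b)].

**THEOREM 4.3.** *Let $M$ be a weight sequence that is not quasianalytic. The following are equivalent.*

(a) *$D$ is convex and CLUR.*

(b) *$\mathrm{LBor}(Y,D)=\mathrm{IT}(Y,D)$ for every closed $Y\subset E_2$.*

(c) *$\mathrm{Bor}_1(f,S)=\mathrm{Bor}_2(f,S)$ for every $n$, every closed $S\subset\mathbb R^n$ and every continuous $f:\mathbb R^n\to E_2$.*

(d) *$\mathrm{Bor}_1(f,\mathbb R)=\mathrm{Bor}_2(f,\mathbb R)$ for every $f:\mathbb R\to E_2$ of class $C^M$.*

PROOF. (a)⇒(b). Let $y_0\in\mathrm{LBor}(Y,D)$, and translate so that $y_0=0$. Choose a closed ball $V$ about $0$ with $Y\cap V\cap(-D)=\{0\}$. Since $T(Y\cap V,0)\cap(-D)=\{0\}$, Lemma 3.5(b), applied to $Y\cap V$, shows that $T((Y\cap V)+D,0)\cap(-D)=\{0\}$.

(b)⇒(c). Let $x_0\in\mathrm{Bor}_2(f,S)$ and take a compact neighbourhood $U$ satisfying (2.2). Then $Y_U$ is compact and
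$$0\in\mathrm{LBor}(Y_U,D)=\mathrm{IT}(Y_U,D).$$
Let $V$ be given by Definition 2.1(1). By continuity, $Y_{U'}\subset Y_U\cap V$ for a smaller neighbourhood $U'$ of $x_0$. Thus (2.1) holds for $U'$.

(c)⇒(d) is immediate.

(d)⇒(a). The cone is convex by Lemma 4.1. Suppose that $d\in D\setminus\{0\}$, $u_k\in D\cap\Sigma$ and $\delta(d+u_k)\to0$, but $(u_k)$ has no cluster point in $D$.

Choose $s_k\ge1$ with $s_k\to\infty$ and $s_k\delta(d+u_k)\to0$. By (3.1), $\delta(d+s_ku_k)\to0$. Hence there are $w_k\notin D$ with
$$w_k-s_ku_k\to d.\tag{4.1}$$
It follows that $w_k/\|w_k\|-u_k\to0$. Consequently the closure of $\{w_k/\|w_k\|:k\ge1\}$ misses $D$, and the closed cone
$$K=\operatorname{cl}\bigcup_k\mathbb R_+w_k$$
meets $D$ only at $0$.

By Lemma 4.2, after multiplication by small constants, there are nonzero $C^\infty$ functions $\varphi_k\ge0$, supported in $(2^{-k-1},2^{-k})$, such that
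$$\|w_k\|\,|\varphi_k^{(j)}|\le2^{-k}j!\,M_j\quad\text{for all }j.$$
Define
$$f(x)=-\sum_{k\ge1}\varphi_k(x)w_k.$$
This series and all its derived series converge uniformly, and each has at most one nonzero term at any point. So $f$ is an $E_2$-valued map of class $C^M$. Since $f(0)=0$ and $f(\mathbb R)\subset-K$, we have $0\in\mathrm{Bor}_2(f,\mathbb R)$.

Let $U$ be any neighbourhood of $0$. For each large $k$, the set $f(U)$ contains $-tw_k$ for all sufficiently small $t>0$. Therefore
$$-w_k+s_ku_k\in T(f(U)+D,0).$$
This cone is closed, so it contains $-d$ by (4.1). Hence $0\notin\mathrm{Bor}_1(f,\mathbb R)$, contrary to (d). ∎

**EXAMPLE 4.4.** (a) Let $p\ge3$. By Proposition 3.2(a) and Corollary 3.3, the only cones with closure $\mathbb R^p_+$ that satisfy the conditions of Theorem 4.3 are $\mathbb R^p_+$ and $\operatorname{int}\mathbb R^p_+\cup\{0\}$. For an explicit failure, take
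$$D=\{y\in\mathbb R^3_+:y_1>0\}\cup\{0\},\qquad f(x)=(-x^2,-x,x^3),\qquad S=[0,1].$$
The point $0$ is efficient and $T(f(S),0)=\mathbb R_+(0,-1,0)$, so $0$ is of type 2. It is not of type 1, because
$$x^{-2}\big(f(x)+(x^3,x,0)\big)\to(-1,0,0)\quad\text{as }x\to0^+.$$

(b) Let $E_2=C[0,1]$ with its usual cone, let $S=[-1,1]$, and fix an integer $m\ge1$. Put $f(0)=0$ and
$$f(x)(t)=x^{2m}\Big(x^2-\frac{t^2}{x^2+t^2}\Big)\qquad(x\ne0).$$
By homogeneity, $x^{2m}t^2/(x^2+t^2)$ extends to a $C^{2m-1}$ function on $\mathbb R^2$, so $f$ is of class $C^{2m-1}$. Each scalar objective $x\mapsto f(x)(t)$ is real analytic.

Since $f(x)(0)=x^{2m+2}$, the point $0$ is efficient, and $f(x_k)\to0$ forces $x_k\to0$. Taking pointwise limits, we see that an element of $T(f(S),0)$ vanishes at $0$ and is constant on $(0,1]$. By continuity it is zero, so $0\in\mathrm{Bor}_2(f,S)$.

For $0<|x|\le1$, the function $z_x(t)=t^2/(x^2+t^2)-t^2/2$ is nonnegative. As $x\to0$, $x^{-2m}f(x)+z_x$ converges uniformly to $-t^2/2$. Hence $0\notin\mathrm{Bor}_1(f,S)$.

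For arbitrary feasible sets, or infinitely many decision variables, one further condition is needed.

**THEOREM 4.5.** *The following are equivalent.*

(a) *$D$ is convex and CLUR, and $D\cap\partial D\cap\Sigma$ is compact (possibly empty).*

(b) *$\mathrm{LBor}(Y,D)=\mathrm{IT}(Y,D)$ for every $Y\subset E_2$.*

(c) *$\mathrm{Bor}_1(f,S)=\mathrm{Bor}_2(f,S)$ for every normed space $E_1$, every $S\subset E_1$ and every continuous $f:E_1\to E_2$.*

(d) *For some infinite-dimensional normed space $E_1$, this equality holds for every closed $S\subset E_1$ and every continuous $f:E_1\to E_2$.*

*If $D$ is closed, these conditions hold if and only if $D$ is convex and has a compact base.*

PROOF. (a)⇒(b). After a translation, suppose that $0\in\mathrm{LBor}(Y,D)\setminus\mathrm{IT}(Y,D)$. For all large $j$, Lemma 3.5(a) applies to $\{y\in Y:\|y\|\le1/j\}$. It gives $v_j\in D\cap\partial D\cap\Sigma$ and $y_j\in Y$ with
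$$0<\|y_j\|\le1/j\quad\text{and}\quad\big\|\,y_j/\|y_j\|+v_j\big\|<1/j.$$
A subsequence of $(v_j)$ converges to some $v\in D\cap\Sigma$. Then $-v\in T(Y,0)$, a contradiction.

(b)⇒(c) is proved as in Theorem 4.3, without requiring $U$ to be compact, and (c)⇒(d) is immediate.

(d)⇒(a). Choose $a\in E_1$ and $\pi\in E_1^*$ with $\pi(a)=1$. For continuous $g:\mathbb R\to E_2$, the problem with data $(g\circ\pi,\mathbb Ra)$ is a copy of the problem with data $(g,\mathbb R)$. By Theorem 4.3, $D$ is convex and CLUR.

Suppose that $D\cap\partial D\cap\Sigma$ is not compact. Since $\partial D\cap\Sigma$ is closed, there is a sequence $(u_j)$ in $D\cap\partial D\cap\Sigma$ with no cluster point in $D$. For $j,k\ge1$, choose
$$w_{jk}\notin D\quad\text{with}\quad\|w_{jk}-u_j\|<1/(j+k).$$
By Riesz's lemma, $E_1$ contains unit vectors $e_1,e_2,\dots$ at mutual distances at least $1/2$. Put $x_{jk}=2^{-j}e_k$ and define
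$$S=\{0\}\cup\{x_{jk}:j,k\ge1\},\qquad f(x)=-\sum_{j,k}\max\{0,\,1-2^{j+3}\|x-x_{jk}\|\}\,\frac{w_{jk}}j.$$
The set $S$ is closed. The supports of the terms are disjoint and locally finite away from $0$, and $1/2<\|w_{jk}\|<3/2$. Hence $f$ is continuous, with $f(0)=0$ and $f(x_{jk})=-w_{jk}/j\notin-D$.

A sequence of points $-w_{jk}/j$ tends to $0$ only if $j\to\infty$. Every unit vector of $T(f(S),0)$ is therefore a cluster point of $(-u_j)$, and so $0\in\mathrm{Bor}_2(f,S)$.

Given a neighbourhood $U$ of $0$, fix $j$ so large that $x_{jk}\in U$ for all $k$. The closure of $f(S\cap U)+D$ contains $-u_j/j+D$, and hence the segment $[-u_j/j,0]$. Thus $-u_j\in T(f(S\cap U)+D,0)$. So $0\notin\mathrm{Bor}_1(f,S)$, contrary to (d).

Finally, let $D$ be closed. If $D$ is convex with a compact base, then (a) holds. Conversely, assume (a). If $\operatorname{int}D=\emptyset$, Proposition 3.2(c) gives a compact base.

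Otherwise take $e\in\operatorname{int}D$. There is $r>0$ such that $z+e\in D$ and $z-e\notin D$ whenever $\|z\|\le r$. The segment $[z-e,z+e]$ then meets $\partial D$. So the ball of radius $r$ about $0$ lies in the compact set
$$\{y\in\partial D:\|y\|\le r+\|e\|\}+[-e,e].$$
Hence $E_2$ is finite dimensional, and $D$ has a compact base. ∎

Thus, among closed cones, the hypothesis of [16, Theorem 3.9(b)] is necessary when all sets $Y$ are allowed. Example 3.4(a) shows that it is not necessary when only closed sets are considered. The next theorem identifies the Banach spaces in which this difference occurs.

**THEOREM 4.6.** *Let $E_2$ be an infinite-dimensional Banach space.*

(a) *A closed pointed convex CLUR cone in $E_2$ without a compact base has nonempty interior and a bounded convex base.*

(b) *Such a cone exists if and only if $E_2$ has an equivalent LUR norm.*

PROOF. (a) Let $D$ be such a cone. It has interior points by Proposition 3.2(c). Since $E_2\setminus\{0\}$ is connected, there is $d\in\partial D\setminus\{0\}$. For any such $d$, choose $\ell\in D^*$ with $\|\ell\|=1$ and $\ell(d)=0$. We claim that
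$$\text{every bounded sequence }(z_k)\subset D\text{ with }\ell(z_k)\to0\text{ has a convergent subsequence.}\tag{4.2}$$
We may assume that $\|z_k\|$ is bounded away from $0$. Since $\delta\le\ell$ on $D$,
$$\delta(d+z_k/\|z_k\|)\le\ell(z_k)/\|z_k\|\to0,$$
and the CLUR property proves (4.2).

In particular, $D\cap\Sigma\cap\ker\ell$ is compact. For each of its points $u$, separating $-u$ from $D$ gives a functional in $D^*$ that is positive at $u$. A finite sum $\ell'$ of these functionals is positive on the whole compact set. By (4.2), $\ell+\ell'$ has a positive infimum on $D\cap\Sigma$. Therefore $\{z\in D:(\ell+\ell')(z)=1\}$ is a bounded convex base.

(b) Let $D$ be as in (a), take $e\in\operatorname{int}D$, and put
$$B=(D-e)\cap(e-D).$$
This is a closed convex symmetric neighbourhood of $0$. It is bounded, because $B+e\subset D$ and $\ell+\ell'\le2(\ell+\ell')(e)$ on $B+e$. So $B$ is the unit ball of an equivalent norm.

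Let $x\in\partial B$. By symmetry we may assume $x+e\in\partial D$. Choose $\ell$ as in (a), taking $d=x+e$ if this vector is nonzero, and any $d\in\partial D\setminus\{0\}$ otherwise. In both cases $\ell(x+e)=0$.

By (4.2), the set $Q=\{y\in B:\ell(y+e)=0\}$ is compact. Again by (4.2), for each $\varepsilon>0$ there is $\eta>0$ such that the slice $\{y\in B:\ell(y+e)<\eta\}$ lies within distance $\varepsilon$ of $Q$. This slice contains $x$, so $x$ is quasi-denting. Remark 2.3(3) gives an equivalent LUR norm.

Conversely, if $E_2$ has an equivalent LUR norm, it is isomorphic to $\mathbb R\times X$, where $X$ is a closed hyperplane with that norm. Example 3.4(a) supplies the cone. ∎

Separable Banach spaces and reflexive spaces have equivalent LUR norms, whereas $\ell^\infty$ has none [8]. So every infinite-dimensional space of the first two kinds contains a closed cone without a compact base that satisfies the conditions of Theorem 4.3, while $\ell^\infty$ contains no such cone.

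## 5. Local proper efficiency for quasianalytic objectives

In this section $E_2$ is a Banach space and $M$ is a quasianalytic weight sequence. We show that the objective now supplies the compactness needed in Lemma 3.5.

We use the ideal generated by the scalar components of $f$. For analytic maps this is the classical technique of the Bautin ideal (see [9, 19]), and we claim no novelty for that case of Proposition 5.2. The passage to quasianalytic maps uses the following consequence of the theorem of Bierstone and Milman. A hat denotes the Taylor series at $0$.

**LEMMA 5.1.** *Let $g,h_1,\dots,h_r$ be real functions of class $C^M$ near $0\in\mathbb R^n$. If $\hat g$ belongs to the ideal $(\hat h_1,\dots,\hat h_r)$ of $\mathbb R[[x]]$, then $|g|\le C\sum_i|h_i|$ near $0$, for some constant $C$.*

PROOF. If all the germs $h_i$ vanish, then $\hat g=0$, so $g=0$ near $0$. Otherwise take $\sigma$ as in Remark 2.3(2), and let $b\in\sigma^{-1}(0)$. In suitable coordinates $\xi$ centred at $b$, the functions $h_i\circ\sigma$ generate the same ideal as a monomial $\xi^\beta$. Hence the Taylor series of $g\circ\sigma$ at $b$ is divisible by $\xi^\beta$.

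If $\beta_i>0$, the restriction of $g\circ\sigma$ to $\{\xi_i=0\}$ has zero Taylor series and therefore vanishes near $b$. So $g\circ\sigma$ is divisible by $\xi_i$ in $\mathcal C$. Repeating this step with the quotient shows that $g\circ\sigma$ is divisible by $\xi^\beta$. Thus, near $b$,
$$|g\circ\sigma|\le C_1|\xi^\beta|\le C_2\sum_i|h_i\circ\sigma|.$$

Finitely many of these neighbourhoods cover the compact set $\sigma^{-1}(0)$. Since $\sigma$ is proper, their union contains the inverse image of a neighbourhood of $0$. The result follows because $\sigma$ is surjective. ∎

**PROPOSITION 5.2.** *Let $f:\mathbb R^n\to E_2$ be of class $C^M$.*

(a) *For each $a\in\mathbb R^n$ there are a finite-dimensional subspace $F\subset E_2$ and a constant $C$ such that, for $x$ near $a$,*
$$\operatorname{dist}(f(x)-f(a),F)\le C\,\|x-a\|\,\|f(x)-f(a)\|.$$

(b) *For every bounded $Q\subset\mathbb R^n$ and every $y_0\in E_2$, the set $\operatorname{dir}(f(Q)-y_0)$ is relatively compact.*

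PROOF. (a) Assume $a=0$ and $f(0)=0$. Let $\mathfrak m$ be the maximal ideal of $\mathbb R[[x]]$, and let $I$ be the ideal generated by the series $\widehat{\ell\circ f}$, $\ell\in E_2^*$. The ring $\mathbb R[[x]]$ is Noetherian, so $I$ is generated by the series corresponding to finitely many functionals $\ell_1,\dots,\ell_r$. By the Artin–Rees lemma, there is $q$ with
$$I\cap\mathfrak m^{q+1}\subset\mathfrak mI.$$
Put $F=\operatorname{span}\{\partial^\alpha f(0):|\alpha|\le q\}$.

If $\ell\in E_2^*$ vanishes on $F$, then $\widehat{\ell\circ f}\in I\cap\mathfrak m^{q+1}\subset\mathfrak mI$. The ideal $\mathfrak mI$ is generated by the Taylor series of the functions $x_i\,\ell_j(f(x))$. By Lemma 5.1,
$$|\ell(f(x))|\le C_\ell\,\|x\|\,\|f(x)\|\tag{5.1}$$
on a neighbourhood of $0$, which may depend on $\ell$.

If (a) failed for this $F$, there would be a sequence $a_k\to0$ with
$$\operatorname{dist}(f(a_k),F)>k\,\|a_k\|\,\|f(a_k)\|.$$
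In particular $f(a_k)\neq0$ and $a_k\ne0$. The classes of the vectors $f(a_k)/(\|a_k\|\,\|f(a_k)\|)$ would be unbounded in $E_2/F$. By (5.1) they are weakly bounded, which contradicts the uniform boundedness principle.

(b) Let $a_k\in Q$ with $f(a_k)\ne y_0$. We may assume that $a_k\to a$. If $f(a)\ne y_0$, the directions of $f(a_k)-y_0$ converge. If $f(a)=y_0$, then by (a) their distances from a finite-dimensional subspace tend to $0$, so a subsequence converges. ∎

**THEOREM 5.3.** *Let $E_2$ be a Banach space and $M$ a quasianalytic weight sequence. The following are equivalent.*

(a) *$D$ is convex and face-saturated.*

(b) *$\mathrm{Bor}_1(f,S)=\mathrm{Bor}_2(f,S)$ for every $n$, every closed $S\subset\mathbb R^n$ and every $f:\mathbb R^n\to E_2$ of class $C^M$.*

(c) *$\mathrm{Bor}_1(f,S)=\mathrm{Bor}_2(f,S)$ for every compact $S\subset\mathbb R$ and every real analytic $f:\mathbb R\to E_2$.*

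PROOF. (a)⇒(b). Let $x_0\in\mathrm{Bor}_2(f,S)$ and take a compact neighbourhood $U$ satisfying (2.2). The set $Y_U$ is compact, and $\operatorname{dir}Y_U$ is relatively compact by Proposition 5.2(b). If (2.1) failed, Lemma 3.5(b) would contradict (2.2).

(b)⇒(c) is immediate.

(c)⇒(a). The cone is convex by Lemma 4.1, applied on $[-1,1]$. Suppose that
$$d\in D\setminus\{0\},\qquad z\in(\operatorname{cl}D)\setminus D,\qquad d+z\in\partial D.$$
By (3.1), $z+xd\in\partial D$ for all $x>0$. Put $x_k=1/k$. We construct a real analytic $h:\mathbb R\to E_2$ such that
$$w(x)=z+xd+x^2h(x)$$
satisfies $w(x_k)\notin D$ for every $k$.

If there is $e\in\operatorname{int}D$, take $h\equiv-e$. Indeed, $w(x_k)\in D$ would give $z+x_kd=w(x_k)+x_k^2e\in\operatorname{int}D$.

If $\operatorname{int}D=\emptyset$, take
$$h(x)=\sum_{k\ge1}c_k\prod_{1\le j<k}(x-x_j),\qquad c_k\in E_2,\quad\|c_k\|\le1/k!.$$
This series is majorised coefficientwise by the entire function $\sum_k(1+x)^{k-1}/k!$, so $h$ is real analytic. The value $w(x_k)$ depends only on $c_1,\dots,c_k$. When $c_1,\dots,c_{k-1}$ are fixed and $c_k$ varies, it runs through a ball of positive radius. No such ball lies in $D$, so the $c_k$ can be chosen inductively.

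Now put $f(x)=-xw(x)$ and $S=\{0\}\cup\{x_k:k\ge1\}$. We have $f(x_k)\notin-D$ for all $k$, and $T(f(S),0)=-\mathbb R_+z$. Since $z\notin D$, it follows that $0\in\mathrm{Bor}_2(f,S)$.

For any neighbourhood $U$ of $0$ and all large $k$, the point $f(x_k)+x_kz$ lies in $\operatorname{cl}(f(S\cap U)+D)$. Moreover,
$$x_k^{-2}\big(f(x_k)+x_kz\big)=-d-x_kh(x_k)\to-d.$$
Hence $0\notin\mathrm{Bor}_1(f,S)$, contrary to (c). ∎

For closed cones the feasible set may be arbitrary, and the requirement of local efficiency in (2.2) becomes redundant.

**COROLLARY 5.4.** *Let $D$ be a closed pointed convex cone in a Banach space $E_2$, let $f:\mathbb R^n\to E_2$ belong to a quasianalytic class $C^M$, and let $x_0\in S\subset\mathbb R^n$. The following are equivalent.*

(a) *$T(Y_U,0)\cap(-D)=\{0\}$ for some neighbourhood $U$ of $x_0$.*

(b) *There are $c>0$ and a neighbourhood $U$ of $x_0$ such that*
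$$\operatorname{dist}(f(x)-f(x_0),-D)\ge c\,\|f(x)-f(x_0)\|\quad\text{for all }x\in S\cap U.$$

(c) *$x_0\in\mathrm{Bor}_1(f,S)$.*

(d) *$x_0\in\mathrm{Bor}_2(f,S)$.*

PROOF. (a)⇒(b). Otherwise there are $x_k\in S$ with $x_k\to x_0$ such that $y_k=f(x_k)-f(x_0)$ satisfies $\operatorname{dist}(y_k,-D)<\|y_k\|/k$. By Proposition 5.2(b), a subsequence of $y_k/\|y_k\|$ converges. Its limit is a unit vector of $-D$ that belongs to $T(Y_U,0)$ for every $U$, contrary to (a).

(b)⇒(c). We may take $U$ bounded. Then $Y_U\cap(-D)=\{0\}$, and $\operatorname{cl}\operatorname{dir}Y_U$ is compact and disjoint from $-D$. Since $D$ is face-saturated, Lemma 3.5(a) gives (2.1).

The implications (c)⇒(d)⇒(a) follow from Section 2. ∎

Condition (b) says that $f(x_0)$ is a super efficient point of $f(S\cap U)$ in the sense of Borwein and Zhuang [4].

The corollary also bears on Corley's question [5] of when the tangent cone condition implies local efficiency in an infinite-dimensional objective space. The answer in [16, Proposition 3.5] assumes a compact base, whereas Corollary 5.4 assumes no base and restricts the objective instead. Example 4.4(b) shows that, for the equality of the two types, analyticity of each scalar objective cannot replace analyticity of $f$.

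## 6. Conclusions

For a nontrivial pointed cone, the two types coincide throughout one of the following classes of problems exactly when the cone is convex and satisfies the condition shown. The objective space is a normed space in the first two rows and a Banach space in the third.

| Objectives | Feasible sets | Condition on $D$ |
|---|---|---|
| Continuous | Arbitrary subsets of normed spaces | CLUR, with $D\cap\partial D\cap\Sigma$ compact |
| Continuous, $C^\infty$, or in a given non-quasianalytic class $C^M$ | Closed subsets of $\mathbb R^n$ | CLUR |
| Real analytic, or in a given quasianalytic class $C^M$ | Closed subsets of $\mathbb R^n$ | Face-saturated |

The three conditions are distinct even for closed convex cones. For these, the first reduces to a compact base and the third always holds. The second-order cone of an infinite-dimensional Hilbert space satisfies the second condition but not the first. The positive cone of an infinite-dimensional Banach lattice satisfies the third but not the second.

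We have not characterised the non-closed cones for which the two types coincide for quasianalytic objectives on arbitrary feasible sets.
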